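# Controllers with Bounded Recall for Timeline-based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a timeline-based game, a controller and its environment jointly build a set of timelines under temporal constraints. The known synthesis procedure yields controllers that store a window of recent events and a summary of everything older. We ask when the summary can be traded for a longer window, that is, when the game is won by a controller that reads only the last $K$ time units of the timelines, for some $K$. We work over discrete time, with constants in binary. We prove that if some $K$ suffices then a doubly exponential one does, that a doubly exponential $K$ can be necessary, and that deciding whether some $K$ suffices is 3NEXPTIME-complete. This is for the standard winning condition, which trusts the environment's strategy to guarantee the domain rules. If the controller must instead succeed on every play that happens to meet the domain rules, the problem is 2NEXPTIME-complete, although the two conditions have the same winner when recall is unrestricted.

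## 1 Introduction

Timeline-based planning describes a system by state variables whose histories, the timelines, are tied together by synchronization rules. Timeline-based games [10] add an adversarial environment. The controller, Charlie, has to satisfy the *system* rules, assuming that the environment, Eve, plays so as to satisfy the *domain* rules. Deciding the winner is 2EXPTIME-complete [10]. Acampora, Geatti, Gigante, Montanari, and Picotti [1] approach controller synthesis through a deterministic automaton of doubly exponential size, and smaller automata are known for a qualitative fragment [7].

A state of the automaton of [1] has two parts. One describes a window of recent time points, of exponential length. The other summarizes older obligations. The first kind of information can be read from a log of recent telemetry, whereas the second may have to be preserved for the whole execution. It is natural to ask whether a long enough log makes the summary unnecessary. A controller that reads only such a log has *bounded recall*: it can be restarted or replaced at any moment without any transfer of state.

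The answer depends on the game. Suppose that Eve announces a bit, pauses for as long as she likes, and then asks for the bit back. If Charlie must stay idle in the meantime, no window is long enough. If he has some freedom, he may keep the bit alive in his own behaviour. Thus the question is not whether the rules are local, but whether some way of satisfying them is.

Related questions have been studied in other settings. Pacut et al. [13] consider online algorithms that see a bounded number of past inputs, and synthesize them for a given bound. Van Gool, Marti, and Sweering [11] decide whether some de Bruijn graph maps to a given labelled graph, and Salo and Törmä [14] decide whether a sliding block code has a right inverse. Both are questions about windows of unknown length over the *inputs* of an explicitly given system. As far as we know, bounded recall has not been considered for timeline-based games.

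We prove three results, all over discrete time and with constants in binary.

1. A doubly exponential window suffices whenever any window does (Theorem 3), and it can be necessary (Theorem 4).
2. The existence of a winning strategy with bounded recall is 3NEXPTIME-complete (Theorem 5).
3. The problem is 2NEXPTIME-complete if Charlie must succeed on every play that meets the domain rules, whether or not Eve's strategy guaranteed that it would (Theorem 6).

A forgetful controller has to reason about sets of automaton states, and there are triply exponentially many of those. The first result says that the window does not pay for them. The gap between the other two results comes from threats. In order to guarantee the domain rules, Eve must be ready for challenges that Charlie never makes, and this binds her to far more of the distant past than the rules can check along one play.

Section 2 gives the definitions, and Section 3 builds the arena. Section 4 synthesizes controllers with bounded recall, and Section 5 proves the matching lower bounds. Section 6 treats the stronger winning condition, and Section 7 concludes.

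## 2 Timeline-based games

We use the games of [1, 10], spelling out the conventions we need. *Exponential* means $2^{\mathrm{poly}}$ in the size of the game, and similarly for *doubly* and *triply* exponential.

### 2.1 State variables, partial plans, synchronization rules

**Definition 1 (State variable).** A *state variable* $x$ has a finite domain $V_x$ and a transition function $T_x:V_x\to 2^{V_x}$. Each value has a minimum and a maximum duration, and is tagged as *controllable* or *uncontrollable*.

A *token* is a time interval in which a variable holds a value. A *partial plan* gives each variable a sequence of adjacent tokens from time $0$, the last of which may still be open. It is recorded as a sequence of events, each starting and ending some tokens, possibly none.

**Definition 2 (Synchronization rule).** A *rule* has the form
$$a_0[x_0=v_0]\to E_1\lor\dots\lor E_k\qquad\text{or}\qquad \top\to E_1\lor\dots\lor E_k .$$
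Each *existential statement* $E_i$ has the form $\exists a_1[x_1=v_1]\dots a_n[x_n=v_n].\,\mathcal C$, where $\mathcal C$ is a conjunction of *atoms* $T\le_{l,u}T'$. The *terms* $T,T'$ have the form $\mathsf{start}(a)$ or $\mathsf{end}(a)$. The atom means $l\le T'-T\le u$, where $l\in\mathbb N$ and $u\in\mathbb N\cup\{\infty\}$.

A *match* of a statement assigns to its names, including the *trigger* $a_0$, tokens with the prescribed variables and values, so that all atoms hold. As in the automaton of [1], these tokens must have ended. A triggered rule holds if every started token with $x_0=v_0$ is assigned to $a_0$ by a match of some $E_i$. A triggerless rule holds if some $E_i$ has a match.

A partial plan *satisfies* a set of rules if they all hold, consecutive values follow the transition functions, no token has exceeded its maximum duration, and no token has ended short of its minimum. We write $N\ge1$ for a bound on all finite constants in atoms and durations.

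### 2.2 Plays and strategies

**Definition 3 (Timeline-based game).** A *game* $G=(\mathsf{SV}_C,\mathsf{SV}_E,\mathcal S,\mathcal D)$ consists of Charlie's variables, Eve's variables, the system rules, and the domain rules.

A *play* is an infinite sequence of rounds, in each of which Charlie moves first. In a *starting round*, each player starts a token on each of their variables that has no open one. In an *ending round*, Charlie has two options.

- He ends some controllable tokens, one time unit after the last event. Eve may end uncontrollable tokens at the same time.
- He plays $\mathsf{wait}(\delta)$. Eve then picks $1\le\delta'\le\delta$, and may end uncontrollable tokens $\delta'$ units after the last event.

The play opens with a starting round at time $0$. As in the arena of [1], each later event is built by an ending round and one starting round, the latter being skipped if no token has ended.

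The partial plans reached after zero or more rounds are the *stages* of the play. A stage is *admissible* if it satisfies $\mathcal D$, and *successful* if it satisfies $\mathcal S$. A play is admissible (successful) if one of its stages is. A strategy for Charlie maps stages to moves. A strategy for Eve also sees Charlie's current move.

**Definition 4 (Winning strategies).** A strategy for Eve is *admissible* if it yields an admissible play against every strategy for Charlie. A strategy for Charlie is *winning* if it yields a successful play against every admissible strategy for Eve. It is *strongly winning* if every admissible play that follows it is successful.

The first two notions are those of [1, 10]. The third is the variant mentioned in the introduction.

### 2.3 Bounded recall

The *frame* at time $t$ records the value of every variable in $[t,t+1)$ and the set of variables that start a token at $t$. The set $\Sigma$ of frames has exponential size.

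**Definition 5 (Recall).** Let $K\ge1$. The *$K$-view* of a stage consists of its last $K$ completed frames, or all of them if there are fewer. Before a starting round, it also includes the set of tokens that have just ended. A strategy for Charlie has *recall $K$* if its moves depend only on the $K$-view. It has *bounded recall* if it has recall $K$ for some $K$.

Thus Charlie sees the recent part of all timelines, including his own.

We may assume that $\mathsf{wait}(1)$ is the only waiting move. Indeed, an admissible strategy for this restricted game lifts to the full game by treating every wait as $\mathsf{wait}(1)$, and an admissible strategy for the full game remains admissible in the restricted one. Hence shortening all of Charlie's waits preserves winning, strong winning, and recall, and a strategy that (strongly) wins the restricted game does so in the full one. From now on, a play is determined by its word of frames.

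Call a stage *viable* if it or an earlier stage is admissible, or if Eve can force a later stage to be admissible.

**Lemma 1.** *A play follows some admissible strategy for Eve if and only if it is admissible and all its stages are viable.*

*Proof.* Suppose that the play follows an admissible strategy. Charlie can follow the play forever, so it is admissible. He can also follow it up to any stage and then behave arbitrarily, so Eve's strategy witnesses that this stage is viable.

Conversely, let Eve follow the play for as long as Charlie does. If he deviates at some stage, she switches to a strategy witnessing its viability. The deviation is visible in the partial plan, so this defines a strategy, and it is admissible. ∎

By determinacy of reachability games, Charlie can prevent admissibility forever from a stage that is not viable. So he has a winning strategy if and only if he has a strongly winning one. This conversion need not preserve bounded recall.

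## 3 A deterministic arena of small depth

Bounding the window requires more than a bound on the number of states of an automaton. We also have to bound the number of ways in which words act on the states.

### 3.1 Placements

In a word over $\Sigma$, an *$x$-change* is a position whose frame starts a token for $x$. A token is a pair of consecutive $x$-changes, with the value given by the first.

For $\mathcal R\in\{\mathcal S,\mathcal D\}$, let $L_{\mathcal R}\subseteq\Sigma^*$ consist of the words in which:

- every triggerless rule has a match;
- every trigger starting at a non-final position has a match;
- no *forbidden factor* occurs.

The forbidden factors have length at most $N+2$. They witness the violation of a duration bound, or of a transition function at a non-final position.

The frames of times $0,\dots,t$ of a play form a word of $L_{\mathcal R}$ exactly when the stage preceding the starting actions of time $t$ satisfies $\mathcal R$. Starting actions never make an unsatisfied set of rules satisfied. So a play is admissible (successful) if and only if its word has a prefix in $L_{\mathcal D}$ (in $L_{\mathcal S}$).

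The next notion is a two-sided relative of the matching structures of [1].

**Definition 6 (Placement).** A *placement* of a statement $E$ in a word $v$ of length $m$ is a map $g$ from the terms of $E$ to $\{0,\dots,m+1\}$ such that:

1. For each name $a[x=c]$, the pair $(g(\mathsf{start}(a)),g(\mathsf{end}(a)))$ is $(0,0)$, or $(m+1,m+1)$, or a pair $(i,j)$ of consecutive elements of $\{0,m+1\}\cup\{x\text{-changes of }v\}$. In the last case, if $i>0$ then $x$ has value $c$ at $i$.
2. For each atom $T\le_{l,u}T'$, we have $\varphi(g(T))\le g(T')\le g(T)+u$, where $\varphi(0)=0$ and $\varphi(i)=\min(i+l,m+1)$ for $i>0$.

The *profile* of $g$ maps each term $T$ to the pair $\big(\min(g(T),N+1),\ \min(m+1-g(T),N+1)\big)$.

Positions $0$ and $m+1$ stand for "before $v$" and "after $v$". A match in a word $uvw$ induces a placement in $v$, by sending the terms outside $v$ to these two positions.

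Placements are closed under pointwise minimum and maximum. This is because the pairs allowed by item 1 form a chain, and the bounds in item 2 are monotone in $g(T)$. Such closure properties are familiar from constraint satisfaction [12].

**Theorem 1 (Size of the monoid).** *The syntactic monoid of $L_{\mathcal R}$ has at most doubly exponential size, and its minimal DFA is computable in doubly exponential time.*

*Proof.* Let $\Pi_E(v)$ be the set of profiles of the placements of $E$ in $v$. Let $\Pi_E(v,i)$ be the set of profiles of those that put $\mathsf{start}(a_0)$ at $i$. The *type* of $v$ records:

- its first and last $N+1$ letters (all of $v$ if it is shorter), and whether it has a forbidden factor;
- the sets $\Pi_E(v)$;
- for each triggered rule, the set of tuples $(\Pi_{E_1}(v,i),\dots,\Pi_{E_k}(v,i))$, where $i$ ranges over the positions at which a trigger starts, each tuple being flagged by whether $i$ is final.

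Let $v\ne v'$ have the same type, so that both are longer than $N$, and let $uvw\in L_{\mathcal R}$. We show that $uv'w\in L_{\mathcal R}$. By the first item, it has no forbidden factor.

Take a match in $uvw$ and replace its induced placement by a placement in $v'$ with the same profile. The result is a match in $uv'w$. Indeed, names still denote tokens by item 1 of Definition 6, and atoms inside $v'$ hold by item 2. For any other atom, the order of the two terms is preserved, and their distance is either unchanged or greater than $N$ in both words.

This exchange provides matches for the triggerless rules and for the triggers starting in $u$ or $w$. For a trigger starting in $v'$, apply it to a match of a trigger of $v$ with the same flagged tuple. Hence words of the same type are syntactically equivalent.

To count the types, let $p_E$ be the number of profiles for $E$, which is exponential. Suppose that $i<i'<i''$, that $\pi\in\Pi_E(v,i)\cap\Pi_E(v,i'')$, and that $\Pi_E(v,i')\neq\emptyset$. The pointwise median of three witnessing placements is a placement. It puts $\mathsf{start}(a_0)$ at $i'$. It has profile $\pi$, since at each term it lies between two placements of profile $\pi$.

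So, among the positions with $\Pi_E(v,i)\ne\emptyset$, each profile occupies an interval. For a fixed $v$, the set $\Pi_E(v,i)$ therefore takes at most $2p_E+2$ values, and a rule has at most $\prod_E(2p_E+2)$ tuples. Thus a type has an exponential description, and there are doubly exponentially many types.

Finally, explore words breadth-first, keeping one representative of each type found. On a letter $\sigma$, send a representative $v$ to the representative with the type of $v\sigma$. Representatives have at most doubly exponential length, so their types are computable by brute force in doubly exponential time. Each word leads to a syntactically equivalent representative. This gives a DFA for $L_{\mathcal R}$, which we minimize. ∎

### 3.2 From the automata to the arena

**Definition 7 (Arena).** An *arena* is a complete deterministic automaton over $\Sigma$, with states $Q$, initial state $q_0$, and a set $F\subseteq Q$. Each state $q$ also has a nonempty family $\mathcal M(q)$ of nonempty subsets of $\Sigma$, called *menus*. We write $qv$ for the state reached from $q$ on $v$, and $Xv=\{qv\mid q\in X\}$.

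The *depth* of the arena is the largest number of distinct maps $q\mapsto qv$ obtained as $v$ ranges over the prefixes of a single word.

At each step, Charlie picks a menu and Eve picks a letter from it. A strategy $f$ maps words to menus. A word is *consistent* with $f$ if each of its letters belongs to the menu chosen just before it. The strategy *wins* if $f(h)\in\mathcal M(q_0h)$ for all consistent $h$, and the run on every consistent infinite word visits $F$ infinitely often. It has *recall $K$* if, on consistent words, $f(h)$ depends only on $\mathrm{suf}_K(h)$, the last $K$ letters of $h$ (all of $h$ if it is shorter).

The reachability arena of [1] accepts as soon as a partial plan fails the domain rules, even though a later one may satisfy them. Since we need to characterize individual winning strategies, we build an arena from Lemma 1 instead.

Take the product of the minimal DFAs of $L_{\mathcal D}$ and $L_{\mathcal S}$ with a register holding the last frame. A *command* of Charlie says which tokens he ends next, and which tokens he then starts for each reply of Eve. Its menu is the set of frames that can result. The available menus depend only on the last frame.

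Now add to the state a *status*, initially $0$, which never decreases. It becomes $2$ when the play passes a stage that is successful or not viable. Otherwise, it becomes $1$ when the play passes an admissible stage. Viability matters only at status $0$, where it is determined by the product state and the letter being read, and is computed by an attractor construction. Let $F$ be the set of states whose status is not $1$.

Call this arena $A_G$. Let $A_G^{s}$ be defined in the same way, but ignoring viability.

**Lemma 2.** *The arenas $A_G$ and $A^s_G$ have at most doubly exponential size and depth, and are computable in doubly exponential time. Charlie has a winning (strongly winning) strategy of recall $K$ in $G$ if and only if he wins $A_G$ (respectively, $A_G^s$) with recall $K$.*

*Proof.* The map $q\mapsto qv$ is determined by the action of $v$ on the product automaton and by the statuses of the states $qv$. By Theorem 1, there are doubly exponentially many actions. Along one word, the vector of statuses changes at most $2|Q|$ times. This bounds the depth. The bounds on size and time also follow from Theorem 1.

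A strategy of recall $K$ in $G$ is an assignment of commands to windows of frames. It thus gives an assignment of menus, and conversely we may choose a command for each available menu. A run fails the Büchi condition exactly when its status is eventually always $1$. In $A^s_G$, this means that the play is admissible and not successful. In $A_G$, it means in addition that all stages are viable, and Lemma 1 applies. ∎

## 4 Controller synthesis with bounded recall

Fix an arena with $n$ states, depth $d$, and $|\Sigma|\ge2$. We show that the recall it requires is polynomial in $n$, $d$, and $\log|\Sigma|$.

### 4.1 Good families

Let $\mathcal U$ be a family of subsets of $Q$ that is closed under taking subsets. Its members are the uncertainties about the current state that Charlie is prepared to tolerate. A menu $M$ is *safe* for a nonempty $X\in\mathcal U$ if $M\in\mathcal M(q)$ for all $q\in X$, and $X\sigma\in\mathcal U$ for all $\sigma\in M$. It is then safe for all nonempty subsets of $X$.

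We use two auxiliary games, in which Charlie loses all infinite plays.

- In the *separation game*, a position is a pair $(X,Y)$ of nonempty members of $\mathcal U$. Charlie wins if $X\cup Y\in\mathcal U$. Otherwise he picks a safe menu for each set, and wins if the two are disjoint. If they are not, Eve picks a common letter $\sigma$, and the game moves to $(X\sigma,Y\sigma)$.
- In the *progress game*, a position is a pair $(X,q)$ with $q\in X\in\mathcal U$. Charlie wins if $q\in F$. Otherwise he picks a safe menu for $X$, Eve picks a letter $\sigma$ from it, and the game moves to $(X\sigma,q\sigma)$.

**Definition 8 (Good family).** The family $\mathcal U$ is *good* if $\{q_0\}\in\mathcal U$, every nonempty member has a safe menu, and Charlie wins both games from all positions.

**Lemma 3.** *If Charlie wins the arena with bounded recall, then there is a good family.*

*Proof.* Let $f$ win with recall $K$. For each window $w$ that occurs, let
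$$X_w=\{q_0h\mid h\text{ is consistent with }f,\ \mathrm{suf}_K(h)=w\},$$
and let $\mathcal U$ consist of the subsets of these sets. For $\sigma\in f(w)$ we have $X_w\sigma\subseteq X_{\mathrm{suf}_K(w\sigma)}$, so $f(w)$ is safe for $X_w$.

Charlie wins both games by following $f$. In the separation game, the two windows coincide after $K$ common letters. In the progress game, the letters played extend a consistent word leading to $q$, so $F$ is reached. ∎

### 4.2 Resets

A *local strategy* of length $\ell$ for $X$ assigns a menu safe for $Xv$ to each word $v$ of length less than $\ell$ that is consistent with it.

**Definition 9 (Reset).** A *reset* of length $L$ gives a local strategy $\pi_X$ of length $L$ to every nonempty $X\in\mathcal U$, so that for every $u\in\Sigma^L$:

1. the set $H(u)=\bigcup\{Xu\mid u\text{ is consistent with }\pi_X\}$ belongs to $\mathcal U$;
2. if $u$ is consistent with $\pi_X$, then the run on $u$ from each $q\in X$ visits $F$.

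After a reset, Charlie can forget where he started, since $H(u)$ depends on the last $L$ letters only. We build resets by treating pairs, as is classical for synchronizing words. Treating many pairs in parallel avoids an exponential loss.

**Lemma 4.** *A good family has a reset of length $L=2nd$.*

*Proof.* In both auxiliary games, let Charlie use an attractor strategy, so that no position repeats. The position after a word $v$ is determined by the initial position and the map $q\mapsto qv$. Hence he wins within $d$ letters.

It follows that any nonempty $X,Y\in\mathcal U$ have local strategies of length $d$ such that $(X\cup Y)u\in\mathcal U$ whenever $u\in\Sigma^d$ is consistent with both. They follow the separation game until the union is in $\mathcal U$, and then use a common menu that is safe for the union. On words consistent with only one of them, they use arbitrary safe menus.

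We claim that any list of at most $2^j$ nonempty members has local strategies of length $jd$ satisfying item 1, with the union restricted to that list. This is trivial for $j=0$. For $j>0$, split the list into two halves and use the induction hypothesis. After a word $u$ of length $(j-1)d$, the halves give sets $H_1(u),H_2(u)\in\mathcal U$. Each member of half $i$ continues with the local strategy of $H_i(u)$ for this pair of sets. If the other set is empty, any one local strategy for $H_i(u)$ is used. After $d$ more letters $u'$, the union is $\emptyset$, $H_1(u)u'$, $H_2(u)u'$, or $(H_1(u)\cup H_2(u))u'$, according to which strategies $u'$ is consistent with. In each case it lies in $\mathcal U$.

Taking $j=n$ covers all of $\mathcal U$, and yields a common set $H'(u)\in\mathcal U$ after $nd$ letters. From there, all members follow one local strategy for $H'(u)$. It plays the progress game for the current image of each state of $H'(u)$ in turn, and is padded to length $nd$. This preserves item 1 and ensures item 2. ∎

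### 4.3 From resets to controllers

A controller with bounded recall has no clock, so the recent letters must tell it when to reset. We use markers where the word is not periodic, and a separate rule where it is. This division goes back to Krieger's marker lemma [9], and is also used in [11, 14].

Time $t$ is the moment after $t$ letters. A time $t\ge2L$ is *periodic* if its *block*, the last $2L$ letters, has a period at most $L$. It is *irregular* otherwise. For periodic $t$, let $\zeta_t$ be the infinite word that continues the block with its least period.

If $t$ and $t+1$ are both periodic, then $\zeta_t=\sigma\zeta_{t+1}$, where $\sigma$ is the letter read between them. This follows from the theorem of Fine and Wilf [8]: a word with periods $p,p'$ and length at least $p+p'-\gcd(p,p')$ has period $\gcd(p,p')$. Applied to the overlap of the two blocks, it shows that their least periods coincide.

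Let $b=2L\lceil\log_2|\Sigma|\rceil$, $R=bL$, and $c=2R+2L$.

**Lemma 5 (Alarms).** *In every infinite word, some times can be designated as* alarms *so that:*

1. *distinct alarms are more than $L$ apart;*
2. *if $t$ is irregular, there is an alarm in $[t,t+2R]$;*
3. *whether $t$ is an alarm is determined by the last $c$ letters read, or by all of them if $t<c$.*

*Proof.* We use the ruling-set construction of [2]. Encode each block by $b$ bits, and let $Z_0$ be the set of irregular times. Obtain $Z_j$ from $Z_{j-1}$ by removing each time whose $j$-th bit is $1$ and which is within distance $L$ of a time of $Z_{j-1}$ whose $j$-th bit is $0$.

Two times of $Z_b$ at distance $0<p\le L$ would have equal blocks, which would then have period $p$. This is impossible for irregular times. By induction, each irregular time is within $jL$ of $Z_j$, and membership in $Z_j$ depends only on the blocks within distance $jL$. Take as alarms the times $t+R$ with $t\in Z_b$. ∎

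An infinite word is *forced* from a nonempty $X\in\mathcal U$ if, for each of its prefixes $v\sigma$, the letter $\sigma$ belongs to every menu safe for $Xv$. Let $\zeta$ be a purely periodic word of period at most $L$, and let $u$ be the $L$ letters that extend it periodically to the left. Define
$$C(\zeta)=\bigcup\{Xu\mid u\zeta\text{ is forced from }X\}.$$
If $u\zeta$ is forced from $X$, then $u$ is consistent with $\pi_X$. Hence $C(\zeta)\subseteq H(u)$, and so $C(\zeta)\in\mathcal U$. Advancing $X$ by the first letter of $u$ shows that, for $\zeta=\sigma\zeta'$,
$$C(\zeta)\,\sigma\subseteq C(\zeta').\tag{1}$$

We can now define the controller. Fix an order on menus. The controller keeps a set $X$, initially $\{q_0\}$, which it replaces by $X\sigma$ on reading $\sigma$. At time $t$ it proceeds as follows.

1. If a reset started at time $t-L$, that reset ends, and $X$ becomes $H(u)$ for the last $L$ letters $u$.
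2. If $t$ is an alarm, a reset starts: the next $L$ menus are given by $\pi_X$, for the present $X$.
3. If no reset is running and $t$ is periodic, then $X$ becomes $C(\zeta_t)$ in case $X\subseteq C(\zeta_t)$. The controller then plays the first safe menu for $X$ that omits the first letter of $\zeta_t$, or the first safe menu if none omits it.
4. If no reset is running and $t$ is not periodic, it plays the first safe menu for $X$.

Resets never overlap. Along consistent words, $X$ belongs to $\mathcal U$ and contains the true state.

**Lemma 6.** *If rule 3 applies at all times $t,\dots,t+dL$, then it leaves $X=C(\zeta_{t+dL})$ at time $t+dL$.*

*Proof.* If the inclusion test succeeds once, then by (1) it succeeds at all later times of the interval. Suppose that it never succeeds, and let $X_t$ be the set at time $t$. Then the letters read follow $\zeta_t$, and the successive sets are $X_tv$, for prefixes $v$ of $\zeta_t$. Each of the $dL$ letters belongs to every safe menu, since otherwise the controller would have excluded it.

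Write $\zeta_t=z^\omega$ with $|z|\le L$. Two of the words $z^0,\dots,z^d$ induce the same map on $Q$. So every pair of a set $X_tv$ and the next letter of $\zeta_t$ already occurs in the first $dL$ steps, and all of $\zeta_t$ is forced from $X_t$. By the definition of $C$, the test then succeeds at time $t+L$, a contradiction. ∎

**Theorem 2 (Recall and depth).** *For an arena with $n$ states and depth $d$, the following are equivalent: Charlie wins with bounded recall; there is a good family; Charlie wins with recall $O(n^2d^2\log|\Sigma|)$.*

*Proof.* By Lemmas 3 and 4, it suffices to show that the controller above wins and has recall $K=4R+4L+dL$.

*It wins.* If a consistent infinite word has infinitely many alarms, then each reset visits $F$. Otherwise, by Lemma 5, rule 3 eventually applies forever. By Lemma 6, at all large times $t$ the true state lies in $C(\zeta_t)$, hence in some $Y\in\mathcal U$ from which $\zeta_t$ is forced. The next $L$ letters follow $\zeta_t$, so they are consistent with $\pi_Y$, and the run visits $F$ while reading them.

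*It has recall $K$.* Take two consistent words with the same last $K$ letters, and number the times in this common suffix $0,\dots,K$. From time $c$ on, the two executions agree on alarms, on periodicity, and on $\zeta_t$. It is enough to find a time in $[c,K]$ at which both hold the same set and run no reset, since they coincide from then on.

If there is an alarm $j\in[c,K-L]$, both hold the same $H(u)$ at time $j+L$. Otherwise, no time in $[c,K-L-2R]$ is irregular, and no reset is running in $[c+L,K-L]$. So rule 3 applies throughout $[c+L,K-L-2R]$. This interval has length $dL$, and Lemma 6 concludes. ∎

Together with Lemma 2, this gives our first result.

**Theorem 3 (Size of the window).** *If Charlie has a winning (strongly winning) strategy with bounded recall in a timeline-based game, then he has one whose recall is at most doubly exponential in the size of the game.*

## 5 Lower bounds

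### 5.1 Protocols

In the games below, all values are uncontrollable and have duration exactly $1$. Eve has a variable $\mathit{ph}$ with values $\mathsf{first}$, $\mathsf{mid}$, and $\mathsf{last}$. The first two can be followed by $\mathsf{mid}$ or $\mathsf{last}$, and nothing can follow $\mathsf{last}$. All other transition functions are unrestricted.

The domain rules require that every token has ended, and that both $\mathsf{first}$ and $\mathsf{last}$ occur. An admissible stage is thus a sequence of unit *steps*, in each of which Charlie and then Eve choose values. No stage beyond the last step is admissible or successful.

Let $W=2^n$ and $B=W+1$. The domain rules can enforce, at every step $t$, any condition computed by a polynomial-size circuit from steps $t$, $t-1$, and $t-B$. To do so, give Eve a Boolean variable for each gate, and express the gate equations and the output by clauses. Each clause becomes three rules, whose triggers $a$ range over the values of $\mathit{ph}$. The literal "$y=v$ at step $t-k$" becomes the disjunct
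$$\exists b[y=v].\ \mathsf{start}(b)\le_{k,k}\mathsf{start}(a).$$
Its negation becomes the corresponding disjuncts for the other values of $y$, together with $\exists b[\mathit{ph}=\mathsf{first}].\ \mathsf{start}(b)\le_{0,k-1}\mathsf{start}(a)$ if $k>0$.

We use this to make Eve follow a *protocol*. Step $0$ is a dummy step. Afterwards, Charlie is expected to play fixed *idle* values unless stated otherwise. If he plays anything unexpected, Eve must make the current step the last, without announcing anything.

A *block* consists of $W$ *cells* followed by one *gap* step. Each cell shows its $n$-bit *index* and one further bit, so a block spells an *address* in $\{0,1\}^W$. A *listing* is a sequence of $2^W$ blocks with all the addresses in increasing order. Listings are enforced by comparing each cell with the one $B$ steps earlier, using a carry bit.

Eve keeps the current phase, indices, and carries on auxiliary variables, which she must clear when they are not in use. Gate variables reflect only the last $B+1$ steps. So neither kind of variable carries old information along.

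Eve makes announcements on a variable $\mathit{say}$. There is a single system rule, in which $s\in\{1,2\}$ and $t$ ranges over a finite set of *tiles*:
$$\top\to\exists a[\mathit{say}=\mathsf{concede}]\ \lor\ \bigvee_{s,t}\exists a[\mathit{say}=\mathsf{pick}(s,t)]\,b[\mathit{say}=\mathsf{answer}(t)].$$
When Eve *asks*, Charlie must name a tile $t$ in the next step. She makes that step the last and announces $\mathsf{answer}(t)$.

**Theorem 4 (Long windows).** *For every $n\ge1$ there is a game of size polynomial in $n$ that has a strongly winning strategy with bounded recall, but no winning strategy with recall $2^{2^n}$.*

*Proof.* Take two tiles. Eve announces $\mathsf{pick}(1,t)$, writes one listing, and asks. Charlie wins strongly if his window reaches back to the announcement. With recall $2^W$, his view at the answer does not depend on $t$. So one of the two admissible strategies that follow the protocol defeats him. ∎

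### 5.2 The complexity of bounded recall

A tiling instance consists of a set of tiles, horizontal and vertical compatibility relations, a tile $t_0$, and a number $n$ in unary. It asks for a tiling of a square grid with $t_0$ at the origin. By the standard encoding of Turing machines [5], the problem is 2NEXPTIME-complete for side $2^{2^n}$, and 3NEXPTIME-complete for side $2^{2^{2^n}}$. We use the latter here.

Eve will ask for the tiles of two adjacent points, wait until Charlie has forgotten, and ask again for one of them. This is the usual consistency test between two agents who cannot communicate (see, e.g., [3]), with Charlie playing both. The difficulty is that a point has doubly exponentially many bits, and Eve must be held to the same point for an unbounded time.

Each coordinate of a point $p$ has $2^W$ bits, indexed by addresses. The *digit* $p[i]\in\{0,1\}^2$ holds the two bits at address $i$. In a listing *of $p$*, the block with address $i$ shows $p[i]$ in all its steps. The protocol has four phases.

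1. *Header.* Eve writes one block with an address $i^*$ of her choice, and announces two *promised* digits $c_1,c_2$.
2. *Pause.* She writes any number of blank steps.
3. *Question.* She writes a joint listing of points $p_1,p_2$, where $p_2$ is the right or upper neighbour of $p_1$. This is checked with a carry. Charlie must then name compatible tiles $t_1,t_2$, with $t_1=t_0$ if $p_1$ is the origin. Eve chooses $s$ and announces $\mathsf{pick}(s,t_s)$.
4. *Replay.* She writes one or more listings of arbitrary points, and then asks.

Charlie has two ways of interrupting.

- In a gap of phase 3 or 4, he may *audit*. Eve must end the play in that step with one of two claims. Either she claims that the current block shows the promised digits, namely $(c_1,c_2)$ in phase 3 and $c_s$ in phase 4. Or she names an index at which she claims that the current address differs from $i^*$.
- In a gap of phase 4, he may *object*. Eve may end the play in that step with $\mathsf{concede}$, or she may *insist*. If she insists, Charlie names an index in the next step, and she ends the play there, claiming that the current address agrees with $i^*$ at that index.

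The domain rules require Eve's claim to be true. A claim about digits triggers a rule that lists the allowed combinations of current phase, current digits, promise, and pick.

For a claim about addresses, the last step shows an index $j$ and two bits $e_H,e_B$, different or equal as the claim demands. Each header cell triggers a rule with the following disjuncts:

- the last step makes no claim about addresses;
- the bit of this cell is $e_H$;
- for some $r<n$ and $\beta\in\{0,1\}$, bit $r$ of this cell's index is $\beta$, and bit $r$ of $j$ is $1-\beta$.

Each cell of a listing triggers the same rule with $e_B$ in place of $e_H$, and with one more disjunct: the last step starts at least $W+2$ units after this cell. That disjunct exempts exactly the cells outside the current block. So the rules say that the header has bit $e_H$ at index $j$, and the current block has bit $e_B$ there. The game has polynomial size.

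**Theorem 5.** *Deciding whether Charlie has a winning strategy with bounded recall in a timeline-based game is 3NEXPTIME-complete.*

*Proof.* For membership, let $K$ be the bound of Theorem 3. Guess a menu for each word of length at most $K$, which is a table of triply exponential size. In its product with $A_G$, check that all reachable choices are available and that no reachable cycle avoids $F$.

For hardness, first suppose that there is a tiling $\tau$. Charlie answers the question with $\tau(p_1),\tau(p_2)$. In the replay, he objects if a digit differs from the one at the same address in the preceding listing, using $p_s$ for the first comparison. When asked, he names the tile of the point listed last. He never audits. This strategy has recall at most $3\cdot2^WB$.

Consider a play against an admissible strategy. By Lemma 1, it follows the protocol to a last step, and all its stages are viable. Every block of phases 3 and 4 with address $i^*$ shows the promised digits. Otherwise the stage before its gap would not be viable, since an audit would leave Eve with no true claim.

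Hence Charlie objects only at addresses other than $i^*$. Insisting there is not viable, since he could name an index at which the addresses differ. So if he objects, Eve concedes. If he never objects, every replayed point is $p_s$, and he answers $\tau(p_s)=t_s$. In both cases the play is successful.

Conversely, let $f$ be winning with recall $K$. For adjacent points $p_1,p_2$, a side $s$, and an address $i$, define a strategy $\eta(p_1,p_2,s,i)$ for Eve. She writes the header with $i^*=i$, promises $p_1[i],p_2[i]$, and pauses for $K+B$ steps. She then lists $p_1,p_2$, picks $s$, replays $p_s$ exactly $K+B$ times, and asks. She answers audits truthfully, and insists exactly on objections at address $i$. This strategy is admissible.

Against these strategies, $f$ never audits and never plays anything unexpected, as the play would be unsuccessful. Suppose that it objects against $\eta(p_1,p_2,s,i)$, at an address $i'$. Against $\eta(p_1,p_2,s,i')$, Charlie has the same view at the end of the pause, and the two plays agree from there up to the objection. So he objects at $i'$ in this play too. But now Eve insists, and the play is unsuccessful. Hence $f$ never objects.

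Charlie's view at the final answer therefore depends only on $p_s$. Call his answer $\tau(p_s)$. The tiles $t_1,t_2$ are named before $s$ is revealed, so success for both values of $s$ gives $t_1=\tau(p_1)$ and $t_2=\tau(p_2)$. These tiles are compatible and respect the origin. Thus $\tau$ is a tiling. ∎

## 6 Strongly winning controllers

In the last proof, Eve is held to her promise by audits that never take place. A strongly winning strategy cannot rely on such threats. We show that without them, the future interacts with the distant past through polynomially many bits only.

For a state $q$ of $A_G^s$, let $\mathcal L(q)$ be the set of infinite words whose run from $q$ visits $F$ infinitely often. Let $r$ be the largest number of terms in a statement. A *separator* is a word $y_0\cdots y_r$ in which each $y_i$ has length $N+1$.

**Lemma 7.** *Let $y=y'y''$ be a concatenation of two separators. As $P$ ranges over the sets of finite words, there are at most doubly exponentially many languages $\bigcap_{u\in P}\mathcal L(q_0uy)$.*

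*Proof.* Consider a statement $E$, a word $v\,y_0\cdots y_r\,w$, and an index $i\le r$.

- A *left half* is a placement in $vy_0\cdots y_i$ that uses neither position $0$ nor any position of $y_i$. Its *trace* is the set of terms not placed after the word.
- A *right half* is a placement in $y_i\cdots y_rw$ that places no term in $y_i$ or after the word. Its *trace* is the set of terms placed at $0$.

Every match avoids some $y_i$, and then induces two halves with the same trace. Conversely, two halves with the same trace glue to a match. Indeed, a token crossing $y_i$ joins consecutive changes, by item 1 of Definition 6. An atom crossing $y_i$ points forward and has $u=\infty$, by item 2, and its lower bound is met because $|y_i|>N$.

Halves are closed under minimum and maximum. So, for fixed $E$ and $i$, the traces of the left halves form a family closed under union and intersection, and so do those of the right halves. By Birkhoff's representation [4], such a family, if nonempty, is determined by its least member, its greatest member, and the pairs $(T,T')$ such that every member containing $T$ contains $T'$. This description has $O(r^2)$ bits, and each bit changes at most once as the family grows.

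Now consider words $uyz$. Let $\alpha(u)$ list the families of left traces for the separator $y'$, and let $\beta(z)$ list the families of right traces for $y''$, over all $E$ and $i$. Both have polynomial size.

Splitting matches at $y''$ shows that the triggerless rules, and the triggers starting in $uy'$, depend only on $u$ and $\beta(z)$. Splitting them at $y'$ shows that the triggers starting in $y''z$ depend only on $\alpha(u)$ and $z$. Every forbidden factor lies in $uy$ or in $yz$. So there are predicates $\Phi_{\mathcal R}$ and $\Psi_{\mathcal R}$ with
$$uyz\in L_{\mathcal R}\iff\Phi_{\mathcal R}(u,\beta(z))\ \land\ \Psi_{\mathcal R}(\alpha(u),z).$$

Extending $z$ preserves right halves. Hence $\beta$ takes polynomially many values along the prefixes of an infinite word $\xi$. Let $\gamma(\alpha,\xi)$ record, for each $\mathcal R\in\{\mathcal S,\mathcal D\}$, the set of values $\beta(z)$ over the prefixes $z$ of $\xi$ that satisfy $\Psi_{\mathcal R}(\alpha,z)$. This too has polynomial size.

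The word $uy\xi$ is rejected exactly when it has a prefix in $L_{\mathcal D}$ and none in $L_{\mathcal S}$. This depends only on $u$ and $\gamma(\alpha(u),\xi)$. The intersection for $P$ is therefore determined by the set of pairs $(\alpha,\gamma)$ that cause rejection for some $u\in P$ with $\alpha(u)=\alpha$. There are exponentially many pairs, and hence doubly exponentially many such sets. ∎

**Theorem 6.** *Deciding whether Charlie has a strongly winning strategy with bounded recall in a timeline-based game is 2NEXPTIME-complete.*

*Proof.* For membership, guess a doubly exponential list $\mathcal B$ of nonempty sets of states of $A^s_G$, and let $\mathcal U$ consist of their subsets. Check that $\{q_0\}\in\mathcal U$ and that each member of $\mathcal B$ has a safe menu. Then check that Charlie wins, from all positions, the *rounded* separation and progress games. In these, positions use only members of $\mathcal B$, and after each letter Charlie replaces each set by a member of $\mathcal B$ containing it.

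The checks take doubly exponential time. If they pass, $\mathcal U$ is good, since menus safe for a set are safe for its subsets. Theorem 2 and Lemma 2 then give the required strategy.

Conversely, let $f$ win $A_G^s$ with recall $K$, where we may assume that $K\ge2(r+1)(N+1)$. Take $X_w$ as in Lemma 3, and let $\mathcal L_w=\bigcap_{q\in X_w}\mathcal L(q)$. Let $\overline X_w$ consist of the states $q$ that store the same last frame as those of $X_w$ and satisfy $\mathcal L(q)\supseteq\mathcal L_w$.

There are doubly exponentially many words of length at most $2(r+1)(N+1)$. So, by Lemma 7, the sets $\overline X_w$ form a doubly exponential list $\mathcal B$. For $\sigma\in f(w)$ and $w'=\mathrm{suf}_K(w\sigma)$, we have $\sigma\mathcal L_{w'}\subseteq\mathcal L_w$, and hence $\overline X_w\sigma\subseteq\overline X_{w'}$. Thus $f(w)$ is safe for $\overline X_w$. Following $f$ wins the rounded separation game, as in Lemma 3. It also wins the rounded progress game, because every infinite continuation that follows $f$ from $w$ lies in $\mathcal L_w$. So the checks pass.

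For hardness, use the grid of side $2^W$, with no header, pause, or interruptions. A point now fits in one block, with one digit per cell. The question is a single block showing two adjacent points. In its gap, Charlie names two tiles, subject to the same conditions as before, and Eve picks $s$. She then copies $p_s$ one or more times, and asks. The copying is enforced by comparing cells $B$ steps apart.

Given a tiling, Charlie answers from the last block and succeeds on every admissible play. Conversely, take a strongly winning strategy of recall $K$, and let Eve make $K+B$ copies. The final answer depends only on $p_s$, and defines a tiling exactly as in Theorem 5. ∎

## 7 Conclusions

We have determined when, and at what cost, a controller for a timeline-based game can work from a sliding window alone. A doubly exponential window suffices if any window does, and it can be necessary. The existence problem is 3NEXPTIME-complete for winning strategies and 2NEXPTIME-complete for strongly winning ones. Bounded recall thus separates two readings of the domain rules that the ordinary strategy existence problem does not distinguish.

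Our lower bounds use constants in binary and rules with many disjuncts. We leave open the complexity for qualitative and disjunction-free rules, and in particular for the eager fragment of [7].
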